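# When One Cleaned Dataset Serves All Models: A Trichotomy for Functional Dependencies

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data cleaning for ML tailors the cleaned data to each downstream model. This paper determines how much tailoring can gain when the clean data is an unknown subset repair of a dirty relation. We judge a model by its worst-case excess loss over the repairs. The *price* of a relation is the smallest factor by which one weighted dataset, used for all tasks with additive losses, trails the best task-specific model. We prove a trichotomy for all sets of functional dependencies (FDs), in terms of the largest number $\omega$ of pairwise conflicting tuples. For chain FDs the price is exactly $\omega$. For other nested FDs its worst case is polynomial in $\omega$ and at least quadratic. For all remaining FDs it reaches $\Omega(\sqrt n)$ on $n$ tuples even when $\omega=2$. For arbitrary denial constraints, we bound the price by a polynomial in the conflict degree, independent of $n$. On many independent copies of any instance, black-box retraining needs exponentially many rounds to beat the price by a constant on all tasks.**

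## I. Introduction

Conflict resolution (CR) turns an inconsistent dataset into a consistent one. Classical CR does so once, for all applications. Cleaning for ML [1]–[3] repeats the work for each downstream model. In particular, Fan et al. [1] replace the one-size-fits-all dataset by one tailored to a model $\mathcal M$. They show that choosing the best fixes is NP-hard, and they search for good fixes by alternating cleaning and training.

Tailoring is costly, and its case has largely been made by experiments with particular cleaners [1], [4]. Such experiments cannot tell whether a better model-independent cleaner would do almost as well for every model.

| tid | zip | city | street | district | income |
|---|---|---|---|---|---|
| $t_1$ | 10 | A | Elm | 1 | high |
| $t_2$ | 10 | A | Elm | 2 | low |
| $t_3$ | 10 | A | Oak | 3 | high |
| $t_4$ | 10 | A | Oak | 4 | low |
| $t_5$ | 10 | B | Ash | 5 | low |
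| $t_6$ | 20 | C | Fir | 6 | high |

TABLE I: A dirty relation

**Example 1:** Table I violates the FDs zip → city and (zip, street) → district. It has five maximal consistent subsets, or *repairs*, and any of them may be the clean data. Training on a single repair can be worse than tailoring by an unbounded factor. Training on the average of all five can be worse by a factor of 5, or $2^g+1$ if city A has $g$ such streets.

Now average only $\{t_1,t_3,t_6\}$, $\{t_2,t_4,t_6\}$ and $\{t_5,t_6\}$. For every model class and additive loss, training on this dataset gives a worst-case excess loss at most 3 times the best possible. No dataset guarantees a smaller factor. □

Does such a dataset always exist? Can the factor be independent of the size of the data? When is tailoring indispensable, and can repeated retraining deliver its benefit?

**Contributions & Organization.** We answer these questions for worst-case excess loss on the unknown clean relation.

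*(1) The price (Section II).* We define the price of one-size-fits-all cleaning and characterize it by linear inequalities. If CR proposes $m$ fixes, at most $k$ are wrong ($1\le k\le m$), and one version of each tuple is right, then the price is exactly $1+m/k$.

*(2) Bounded conflicts (Section III).* Under any denial constraints, suppose that each tuple shares conflicts with at most $\Delta$ others. We construct $2(\Delta+1)^{11}$ subset repairs whose average is within that same factor of optimal for every task.

*(3) A trichotomy (Section IV).* Our main theorem classifies every FD set under subset repairs. The price is exactly $\omega$, or polynomial and superlinear in $\omega$ in the worst case, or unbounded at $\omega=2$. In the last case there are relations on which every fixed dataset loses constant accuracy on some classification task, while tailoring loses $O(1/\sqrt n)$.

*(4) Retraining (Section V).* On $m$ independent copies of an instance, a procedure that learns about the task only by retraining on mixtures of repairs needs $e^{\Omega(m)}$ rounds to guarantee a factor smaller than the price by a constant.

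Sections VI and VII cover related work and open problems. Complete proofs are in the appendix.

**Novelty.** The link between regret and geometric symmetry comes from robust optimization [5]–[7]. The new results concern the geometry of repairs: (a) a bound that depends on neither the number of tuples nor the size of connected conflicts, (b) the classification of all FD sets, and (c) a matching lower bound for retraining.

## II. The Price of One-Size-Fits-All Cleaning

**Worlds.** Let $U$ be a finite set of tuples, and let $\mathcal W$ be a family of at least two subsets of $U$, called *worlds*. The clean data is an unknown world. We identify sets with their 0/1 vectors. A *dataset* is a weight vector $w\in\mathbb R_{\ge0}^U$.

In the main case, $U$ is an inconsistent relation $D$, and the worlds are its *repairs*, *i.e.,* its maximal consistent subsets [8], [9].

**Tasks.** A *task* is a finite nonempty set of models. Each model $\mathcal M$ has a real loss $\ell_{\mathcal M}(t)$ on each tuple, a regularization term $r_{\mathcal M}$, and the objective
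$$L_{\mathcal M}(w)=r_{\mathcal M}+\sum_{t\in U}w_t\,\ell_{\mathcal M}(t).$$
*Training on $w$* returns a model that minimizes $L_{\mathcal M}(w)$. The *regret* of $\mathcal M$ compares it with an oracle that trains on the clean data:
$$\mathsf{reg}(\mathcal M)=\max_{R\in\mathcal W}\Big(L_{\mathcal M}(R)-\min_{\mathcal M'}L_{\mathcal M'}(R)\Big).$$
With 0/1 loss and no regularization, this counts additional misclassified tuples.

Let $\mathsf{opt}=\min_{\mathcal M}\mathsf{reg}(\mathcal M)$. However the data is tailored to the task, the trained model has regret at least $\mathsf{opt}$.

**Price.** For $p\ge1$, a dataset $w$ is *$p$-universal* if, in every task, every model that training on $w$ may return has regret at most $p\cdot\mathsf{opt}$. The *price* of $\mathcal W$ is the infimum of the $p$ for which such a dataset exists. For repairs we write $\mathsf{price}(D)$.

A *slack* is an affine function $f$ on $\mathbb R^U$ that is nonnegative on all worlds. Put $\|f\|=\max_{R\in\mathcal W}f(R)$.

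**Lemma 1:** *A dataset $w$ is $p$-universal if and only if $\|f\|\le p\,f(w)$ for every slack $f$.* □

**Proof sketch:** The difference of two objectives, shifted by a regret, is a slack. Conversely, a violated inequality yields a task with three models. □

Thus the price is one plus the Minkowski asymmetry [10] of the convex hull of the worlds. No single world is $p$-universal for any $p$, since the Hamming distance from it is a slack that vanishes there.

**Imprecise CR.** Suppose that a CR method proposes new versions of $m$ tuples. A world contains one version of each of these tuples and all other tuples. It keeps at most $k$ of the $m$ old versions, where $1\le k\le m$.

**Proposition 2:** *The price of these worlds is $1+m/k$. It is attained by weighting old versions $k/(m+k)$, new versions $m/(m+k)$, and all other tuples 1.* □

**Proof sketch:** It suffices to test the inequalities that define the convex hull. □

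**Remark.** Regret is measured on the clean relation, not on a separate test set. Additional knowledge, such as human checks, must be expressed by shrinking $\mathcal W$. Our upper bounds also hold for infinite model classes whenever the minima exist.

## III. Cleaning with Bounded Conflicts

Denial constraints define a family of *conflicts*, which are nonempty sets of tuples. A set is consistent if and only if it contains no conflict [9]. The *conflict degree* $\Delta$ is the largest number of other tuples with which one tuple shares a conflict.

Call a list of worlds $R_1,\dots,R_p$ a *$p$-cover* if
$$\|f\|\le f(R_1)+\dots+f(R_p)\quad\text{for every slack }f.$$
By Lemma 1, the average of a $p$-cover is $p$-universal.

**Naive approach.** The list of all repairs is a cover, but it can be exponentially long. Treating connected components separately does not suffice, since even at degree 2 the whole relation may be one component.

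**Our approach.** We choose a few representative local changes around each tuple. We then place changes that are far apart into the same pair of repairs.

**Theorem 3:** *For any family of conflicts of degree at most $\Delta$, the repairs have a $2(\Delta+1)^{11}$-cover. For fixed $\Delta$, it is computable in PTIME.* □

**Proof sketch:** (1) Any two repairs differ by at most one local change per tuple. (2) The changes at a tuple are combinations of $(\Delta+1)^2$ of them, with coefficients in $[-1,1]$. (3) Distant changes can be switched independently, so their effects on a slack cannot cancel. □

Hence one ordinary training run approximates the optimal regret within a factor that depends only on $\Delta$. The exponent 11 is not optimized. The construction for Theorem 4(b) shows that it cannot be below 2.

## IV. A Trichotomy for Functional Dependencies

Fix a set $\Sigma$ of FDs on one relation schema with infinite domains. An attribute set is *closed* if it equals its closure under $\Sigma$. A *determinant over $Z$* is a minimal non-closed superset of $Z$.

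We classify $\Sigma$ as follows. Start with $Z=\emptyset$. While a determinant over $Z$ exists, perform one *round*:

- If two determinants over $Z$ have different closures, stop and call $\Sigma$ *entangled*.
- Otherwise, replace $Z$ by their common closure.

The set $Z$ grows in each completed round, so the process ends. If $\Sigma$ is not entangled, call it *nested*. A nested set is a *chain* if every round has exactly one determinant. Chains are exactly the FD sets equivalent to one with an lhs chain [11], *i.e.,* with left-hand sides ordered by inclusion.

**Example 2:** The FDs of Example 1 form a chain. A schema in Boyce–Codd normal form with two or more keys is nested but not a chain. Both {zip → city, city → state} and {zip → city, area code → city} are entangled. □

Let $\omega(D)$ be the largest number of pairwise conflicting tuples in $D$.

**Theorem 4:** *Every FD set $\Sigma$ falls under exactly one of the following cases.*

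*(a) $\Sigma$ is a chain. Then $\mathsf{price}(D)=\omega(D)$ for every inconsistent $D$, and an $\omega(D)$-cover is computable in PTIME.*

*(b) $\Sigma$ is nested but not a chain. Let it have $d$ rounds, each with at most $\kappa$ determinants. Then every inconsistent $D$ satisfies*
$$\mathsf{price}(D)\le 2^d\,(\kappa\,\omega(D))^{11d},$$
*and a cover of this length is computable in PTIME for fixed $\omega(D)$. For every prime $r$, some $D$ has $\omega(D)=r+1$ and $\mathsf{price}(D)\ge r^2$.*

*(c) $\Sigma$ is entangled. Then for every $N\ge2$, some $D$ with $n=14N(N-1)$ tuples has $\omega(D)=2$ and $\mathsf{price}(D)\ge N$. Moreover, for every dataset $w\ne0$, there is a task with two classifiers, 0/1 loss and no regularization in which*

- *training on $w$ gives regret at least $n/14-1$, and*
- *training on a suitable repair gives regret at most $N+1$.* □

**Proof sketch:** (a) Covers are concatenated across mutually conflicting parts and merged across independent parts. (b) Each round splits the tuples into blocks whose conflicts have bounded degree, so Theorem 3 applies recursively. An affine plane gives $r^2$ mutually exclusive slacks. (c) The maximality of repairs makes all pairwise products of $N$ free signs linear in the repair. No dataset accommodates all the resulting squared sums. □

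**Remark.** In case (c), the loss in accuracy is at least $1/14-1/n$ for the fixed dataset and $O(1/\sqrt n)$ after tailoring. This cannot happen in cases (a) and (b) with bounded $\omega$. There, whenever tailoring achieves regret $o(n)$, so does one dataset prepared before the task is known.

## V. The Limits of Retraining

The benchmark $\mathsf{opt}$ assumes full knowledge of the task. An iterative cleaner instead learns about the task by training.

A *retraining procedure* knows the worlds and may be randomized. In each round it submits a convex combination of worlds, and it receives the trained model together with that model's entire objective function. It finally returns one of the trained models. Let $\mathcal W^m$ consist of all ways to choose one world in each of $m$ disjoint copies of $\mathcal W$.

**Theorem 5:** *Let $\mathcal W$ have price $p$, and let $0<\varepsilon<1-1/p$. Then $\mathcal W^m$ has price at most $p$. For every retraining procedure on $\mathcal W^m$ with $T$ rounds, there is a task with $\mathsf{opt}\le1/p+\varepsilon$ on which the returned model has regret 1 with probability at least $1-Te^{-2\varepsilon^2m}$.* □

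**Proof sketch:** We hide an independent random slack in each copy. By concentration, every submitted dataset is likely to return the same uninformative model. □

**Remark.** The theorem concerns black-box access and worst-case tasks. It does not restrict methods that exploit the structure of a model class, such as the influence functions used in [1].

## VI. Related Work

Three lines of work are closest to ours.

*Data cleaning for ML.* ActiveClean [2] and CR4ML [1] select fixes for a given model. CleanML [4] measures the downstream effect of cleaning, and [3] argues for application-aware cleaning. Certain predictions [12], [13] and approximately certain models [14] ask, for a given learner, whether one answer suits all possible worlds.

Our results differ in two respects. (1) The dataset is fixed before the task and must serve all tasks. (2) The lower bounds apply to every model-independent cleaner, whatever its running time.

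*Dichotomies for FDs.* Lhs chains separate the easy and hard cases of counting repairs [11] and of certifying nearest-neighbor predictions [13]. Optimal subset repairs obey another dichotomy [15]. Case (a) uses the decomposition of [11]. Our rounds and encodings follow the simplifications and fact-wise reductions of [15].

Our classification is information-theoretic, and its boundary between bounded and unbounded price matches neither dichotomy. For instance, $\{AB\to C,\ AC\to B,\ BC\to A\}$ is hard in both, yet it is nested.

*Robust optimization and polytopes.* The midpoint scenario gives a 2-approximation for minmax regret with interval data [5]. Conde [6] uses points of symmetry for more general uncertainty sets, and symmetry also governs the guarantees of [7]. The sufficiency direction of Lemma 1 is this line of argument. Caro et al. [16] show that equal weight of all maximal independent sets is a local property. We also use barycentric spanners [17] and the squared-sum inequalities of the cut polytope [18].

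Theorem 3 can be read as a quantitative counterpart of [16]. It controls all valid inequalities, rather than only equalities, with a loss independent of the dimension.

## VII. Conclusion

For subset repairs and worst-case regret, the constraints determine how much tailoring can gain. (1) Under nested FDs, or with bounded conflict degree, one dataset serves all tasks within a factor independent of the data size. (2) Under all other FDs, tailoring can turn a constant loss of accuracy into a vanishing one, even when no three tuples conflict pairwise. (3) On many independent copies, black-box retraining cannot beat the price by a constant in subexponentially many rounds.

The exact exponents in Theorems 3 and 4(b) remain open, as does the classification for update repairs.

## Appendix

### A. Proof of Lemma 1

⇐ Let $\mathcal M$ be trained on $w$, and let $\mathcal M^*$ have regret $\mathsf{opt}$. Put
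$$f=L_{\mathcal M}-L_{\mathcal M^*}+\mathsf{opt}.$$
The definition of $\mathsf{reg}(\mathcal M^*)$ makes $f$ a slack, and training gives $f(w)\le\mathsf{opt}$. For every world $R$,
$$L_{\mathcal M}(R)-\min_{\mathcal M'}L_{\mathcal M'}(R)\le f(R)\le p\,f(w)\le p\cdot\mathsf{opt}.$$

⇒ Suppose that a slack $f$ has $\|f\|>p\,f(w)$. If $\|f\|=0$, then $f(w)<0$. In that case, add a small positive multiple of a coordinate that equals 1 in some world. This makes $\|f\|$ positive and keeps $f(w)<0$. After scaling, we may therefore assume that $\|f\|=1$.

Choose $\theta$ with $\max\{f(w),0\}<\theta<1/p$. Every affine function is the objective of some model. Take three models with objectives
$$L_1=0,\qquad L_2=\theta-f,\qquad L_3=\frac{\theta-f}{1-\theta}.\tag{1}$$
Since $f(w)<\theta$, training on $w$ returns the first model. Its regret is 1, attained where $f=1$.

In a world with $f\le\theta$, the second model exceeds the minimum by $\theta-f\le\theta$. In any other world it exceeds the minimum by $\theta(f-\theta)/(1-\theta)\le\theta$. Thus $p\cdot\mathsf{opt}\le p\theta<1$, and $w$ is not $p$-universal. □

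We record three consequences. The definition of a cover, and (F2) and (F3), also make sense when there is only one world.

- (F1) If $N$ slacks of norm 1 sum to at most 1 on every world, then the price is at least $N$. Indeed, each is at least $1/p$ at a $p$-universal $w$. One minus their sum is a slack, so it is nonnegative at $w$.
- (F2) A list is a cover if and only if $\max g-\min g\le\sum_i(g(R_i)-\min g)$ for every affine $g$, with extrema taken over the worlds. For one direction, use the slack $g-\min g$. For the other, note that a slack has a nonnegative minimum.
- (F3) A cover remains a cover when further worlds are appended.

### B. Proof of Proposition 2

Let $z_i$ be the weight of the $i$-th old version. The slacks $z_1,\dots,z_m$ have norm 1, and the slack $k-\sum_i z_i$ has norm $k$. Their sum is identically $k$. Lemma 1 thus gives $(m+k)/p\le k$, *i.e.,* $p\ge1+m/k$.

For the upper bound, the stated dataset lies in the affine hull of the worlds, which is parametrized by $z$. The convex hull of the worlds is $\{z\in[0,1]^m:\sum_i z_i\le k\}$. By Farkas' lemma, each slack is, on the affine hull, a nonnegative combination of
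$$1,\qquad z_i,\qquad 1-z_i,\qquad k-\sum_i z_i.$$
Since $\|\cdot\|$ is subadditive, it suffices to test these functions. At $z_i=k/(m+k)$, their ratios of norm to value are $1$, $1+m/k$, $1+k/m$ and $1+m/k$. All are at most $1+m/k$. □

### C. Proof of Theorem 3

Join two tuples if they share a conflict, and let $B_j(v)$ be the ball of radius $j$ around $v$. Then $|B_j(v)|\le(\Delta+1)^j$.

A consistent set $P$ *blocks* $u\notin P$ if $P\cup\{u\}$ is inconsistent. A *patch at $v$* is a consistent set $P\subseteq B_4(v)$ that blocks every tuple of $B_3(v)\setminus P$. For every repair $R$, the set $R\cap B_4(v)$ is a patch. A *move at $v$* is a vector $P'-P$, where $P$ and $P'$ are patches at $v$ that agree outside $B_2(v)$.

**(S1) Decomposition.** We show that for any repairs $I$ and $J$, the vector $J-I$ is a sum of at most one move per tuple.

Start with $R=I$ and visit each $v\in J$ once. If $v\notin R$, delete $B_1(v)\setminus J$ from $R$ and insert $v$. The result is consistent: a conflict in it would contain $v$, hence lie in $B_1(v)$, hence lie in $J$. Extend the result to a repair $R'$.

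A tuple outside $R\cup B_2(v)$ was blocked by a conflict disjoint from $B_1(v)$, so it remains blocked. Hence $R'$ agrees with $R$ outside $B_2(v)$, and $R'-R$ is a move at $v$. Continue with $R'$.

No tuple of $J$ is ever deleted. The final repair therefore contains $J$, and by maximality it equals $J$.

**(S2) Representative moves.** The moves at $v$ span a space of dimension at most $b=(\Delta+1)^2$. Choose a basis of moves that spans a parallelepiped of maximum volume. By Cramer's rule, every move at $v$ has coefficients in $[-1,1]$ in this basis. Pad the basis with zero moves to obtain $m_{v,1},\dots,m_{v,b}$.

By (S1), a slack $f$ with linear part $g$ satisfies
$$\|f\|\le\min_R f(R)+\sum_v\sum_{i=1}^b|g(m_{v,i})|.\tag{2}$$

**(S3) Combining distant moves.** Greedily color the tuples with $(\Delta+1)^9$ colors so that distinct tuples of one color are at distance at least 10. Fix a color class $C$ and an index $i$. For $v\in C$, write $m_{v,i}=P'_v-P_v$.

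No conflict meets two of the balls $B_4(v)$ with $v\in C$. Hence $\bigcup_{v\in C}P_v$ is consistent. Extend it to a repair $R$. We claim that
$$R_S=R+\sum_{v\in S}m_{v,i}$$
is a repair for every $S\subseteq C$.

Let $Q_v=P'_v$ for $v\in S$, and $Q_v=P_v$ otherwise. Since $P_v$ is a patch, $R$ agrees with it on $B_3(v)$. So $R_S$ is a set that contains each $Q_v$ and agrees with it on $B_3(v)$. It also agrees with $R$ outside the balls $B_2(v)$.

- *Consistency.* A conflict that meets some $B_2(v)$ lies in $B_3(v)$, where $R_S$ agrees with the consistent set $Q_v$. On every other conflict, $R_S$ agrees with $R$.
- *Maximality.* Let $u\notin R_S$. If $u$ lies in some $B_3(v)$, then $Q_v$ blocks it. Otherwise $R$ blocks it by a conflict that misses every $B_2(v)$, and so does $R_S$.

This proves the claim.

**(S4) The cover.** For each pair $(C,i)$, list $R_\emptyset$ and $R_C$. This gives $2(\Delta+1)^{11}$ repairs. For a slack $f$ with linear part $g$, let $S=\{v\in C:g(m_{v,i})<0\}$. Then
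$$f(R_\emptyset)+f(R_C)=2f(R_S)+\sum_{v\in C}|g(m_{v,i})|.$$
Here $f(R_S)\ge\min_R f(R)\ge0$. Summing over $(C,i)$ and applying (2) shows that the list is a cover.

For fixed $\Delta$, the patches and bases at a tuple are found by enumeration of constant size. The coloring and the extensions are greedy, so the construction takes PTIME. □

### D. Proof of Theorem 4

The *agree set* of two tuples is the set of attributes on which they are equal. We use three facts.

- Two tuples conflict if and only if their agree set is not closed.
- Every non-closed superset of $Z$ contains a determinant over $Z$.
- If $X$ is a determinant over $Z$, then every $Y$ with $Z\subseteq Y\subsetneq X$ is closed.

**Chains and lhs chains.** Suppose that round $i$ has the single determinant $X_i$, with closure $Z_i$. By the second fact, a set is non-closed if and only if it contains some $X_i$ but not $Z_i$. Thus $\Sigma$ is equivalent to $\{X_i\to Z_i\}_i$, whose left-hand sides are ordered by inclusion.

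Conversely, let $\Sigma$ have an lhs chain, and let $X\ne X'$ be determinants over $Z$. Each contains the left-hand side of some FD but not its right-hand side. The smaller of these two left-hand sides lies in $X\cap X'$, which is therefore not closed. This contradicts the third fact.

**Block structure.** Let $\Sigma$ be nested, and let $E\subseteq D$ be a nonempty set of tuples that agree on the current $Z$. If no determinant over $Z$ exists, then $E$ is consistent and has a 1-cover.

Otherwise, let $Z'$ be the common closure, and partition $E$ into *blocks* by their values on $Z'$. Define a graph $H$ on the blocks by joining two blocks if they agree on some determinant over $Z$. By the first two facts, tuples in different blocks conflict exactly when their blocks are adjacent. A repair of $E$ therefore consists of a maximal independent set of $H$ and one repair of each block in that set.

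The tuples of a block agree on $Z'$, so we can use induction on the number of remaining rounds.

**Case (a).** We construct an $\omega(E)$-cover. There is one determinant, so $H$ is a disjoint union of cliques. Call the union of the blocks of one clique a *group*.

A repair of a group is a repair of one of its blocks. Concatenating the covers of these blocks thus gives a cover of the group. Its length is the sum of their $\omega$-values, which is the $\omega$-value of the group.

A repair of $E$ is a union of one repair per group, and $\omega(E)$ is the largest $\omega$-value of a group. Pad all group covers to this length by (F3), and take unions position by position. Both sides of the inequality in (F2) add over the groups, so the result is a cover. The recursion takes PTIME.

For the lower bound, take $\omega(D)$ pairwise conflicting tuples. Each lies in some repair, and no repair contains two of them. Apply (F1) to their coordinates.

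**Case (b), upper bound.** Write $\omega=\omega(D)$. Blocks that agree on a given determinant are pairwise adjacent, so there are at most $\omega$ of them. Hence $H$ has degree at most $\kappa(\omega-1)$. By Theorem 3 and (F3), its maximal independent sets have a cover $I_1,\dots,I_P$ with $P=2(\kappa\omega)^{11}$.

Suppose that each block $B$ has a cover $R_{B,1},\dots,R_{B,p}$. We show that the $Pp$ repairs
$$R_{a,j}=\bigcup_{B\in I_a}R_{B,j}$$
cover $E$.

Write a slack as $f=c+\sum_Bg_B$, where $g_B$ is linear in the tuples of $B$. Let $\lambda_B$ be the minimum of $g_B$ over the repairs of $B$, and put
$$u_B=\sum_j\big(g_B(R_{B,j})-\lambda_B\big),\qquad F(I)=c+\sum_{B\in I}\lambda_B,\qquad G(I)=\sum_{B\in I}u_B.$$
For a maximal independent set $I$, the number $F(I)$ is the value of $f$ at some repair. So $F$ and $G$ are both slacks for $H$. By (F2), $g_B\le\lambda_B+u_B$ on all repairs of $B$.

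For a repair $R$ whose set of blocks is $I$, it follows that
$$f(R)\le(F+G)(I)\le\sum_a(F+G)(I_a)\le\sum_a(pF+G)(I_a)=\sum_{a,j}f(R_{a,j}).$$
Induction gives a $P^d$-cover. For fixed $\omega$, Theorem 3 makes the construction PTIME.

**Case (b), lower bound.** Some round has distinct determinants $X_1$ and $X_2$. Given a bipartite graph, create a tuple for each edge $(u,v)$. Its value is 0 on $X_1\cap X_2$, $u$ on $X_1\setminus X_2$, $v$ on $X_2\setminus X_1$, and $(u,v)$ elsewhere.

Edges that share an endpoint have the non-closed agree set $X_1$ or $X_2$. Disjoint edges have the closed agree set $X_1\cap X_2$. So the repairs are the maximal matchings, and $\omega$ is the maximum degree.

Take the affine plane over $\mathbb F_r$. Put its points and lines on one side, and its incident pairs $(x,\ell)$ on the other. Join $(x,\ell)$ to $x$ and to $\ell$. Both $\omega$ and the conflict degree equal $r+1$.

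For a point $x$, let $f_x$ be one minus the total weight of the edges at $x$. This slack indicates that $x$ is unmatched. It attains 1: match every $(x,\ell)$ to $\ell$ and extend to a maximal matching.

Conversely, if a maximal matching leaves $x$ unmatched, then it matches every $(x,\ell)$ to $\ell$. Any two points share a line, so at most one point is unmatched. By (F1), the price is at least $r^2$.

**Case (c).** Let $X_1$ and $X_2$ be determinants over the same $Z$ with different closures. They cannot each lie in the closure of the other. We may thus assume that $X_1\not\subseteq C$, where $C$ is the closure of $X_2$.

*(1) Tuples.* A triple $(e,i,\sigma)$ consists of a tag $e$, an index $i\in[N]$ and a side $\sigma\in\{0,1\}$. It defines a tuple as follows.

| Attributes | Value |
|---|---|
| $X_1\cap X_2$ | $0$ |
| $X_2\setminus X_1$ | $i$ |
| $(X_1\cap C)\setminus X_2$ | $\sigma$ |
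| $C\setminus(X_1\cup X_2)$ | $(i,\sigma)$ |
| $X_1\setminus C$ | $e$ |
| all others | $(e,i,\sigma)$ |

For each ordered pair $i\ne j$, the relation $D$ has a *bundle* of 14 tuples:

- four *links*, each a pair $(e,i,1),(e,j,1)$ with a fresh common tag; and
- six *anchors*, each with a fresh tag: one of the form $(\cdot,i,0)$, three of the form $(\cdot,i,1)$, and two of the form $(\cdot,j,1)$.

*(2) Conflicts.* The two tuples of a link have agree set $X_1$, so they conflict. Tuples with different tags behave as follows.

| Index | Side | Agree set | Conflict |
|---|---|---|---|
| same | same | $C$ | no |
| same | different | $X_2$ | yes |
| different | same | $X_1\cap C$ | no |
| different | different | $X_1\cap X_2$ | no |

None of these agree sets contains all attributes, so the tuples are distinct. Conflicts within side 1 form a matching. The neighbors of a side-0 tuple share an index and a side, so they are compatible. Hence $\omega(D)=2$.

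*(3) Repairs.* For a repair $R$, let $h_i=0$ if $R$ contains a tuple $(\cdot,i,0)$, and let $h_i=1$ otherwise. By consistency and maximality:

- $R$ contains exactly those anchors of index $i$ whose side is $h_i$; and
- $R$ contains exactly $h_i\vee h_j$ tuples of each link between $i$ and $j$.

In particular, every repair has $\Omega(n)$ tuples. Every $h\in\{0,1\}^N$ arises, by extending the corresponding anchors to a repair.

Put $s_i=2h_i-1$. Let $b_{ij}$ be the total weight of the anchors in bundle $(i,j)$ minus that of its link tuples. On a repair,
$$b_{ij}=(1-h_i)+3h_i+2h_j-4(h_i\vee h_j)=s_is_j.$$
For $\xi\in\{\pm1\}^N$, define the linear function $g_\xi=\sum_{i\ne j}\xi_i\xi_jb_{ij}$. Each of its coefficients is $\pm1$ and averages to zero over $\xi$. On a repair,
$$g_\xi=\Big(\sum_i\xi_is_i\Big)^2-N.$$
So $g_\xi+N$ is a slack of norm $N^2$, and its average over $\xi$ equals $N$ at every dataset. Lemma 1 gives $\mathsf{price}(D)\ge N$.

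*(4) Classification.* Let $w\ne0$. If some $g_\xi(w)<0$, set $g=g_\xi$. Otherwise all $g_\xi(w)$ vanish, since their average is zero. In that case, choose a tuple $t$ with $w_t>0$ and a $\xi$ for which its coefficient is $+1$. Obtain $g$ from $g_\xi$ by changing that coefficient to 0.

In both cases $g(w)<0$, and the coefficients $g_t$ lie in $\{-1,0,1\}$. On repairs, $g\ge-N-1$, and some repair $R^*$ has $g(R^*)\ge N^2-N-1>0$.

Take any labels $y(t)\in\{\pm1\}$ and the feature $\phi(t)=y(t)g_t$. Let $\mathcal M_+$ and $\mathcal M_-$ predict $\operatorname{sign}(\phi)$ and $\operatorname{sign}(-\phi)$, with $\operatorname{sign}(0)=1$. Under 0/1 loss,
$$L_{\mathcal M_-}-L_{\mathcal M_+}=g.$$
Training on $w$ returns $\mathcal M_-$, whose regret is at least $N^2-N-1=n/14-1$. Training on $R^*$ returns $\mathcal M_+$, whose regret is at most $N+1$. □

### E. Proof of Theorem 5

**(S1) The price of the copies.** As in (F2), the condition of Lemma 1 for a factor $p'$ is equivalent to
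$$\max g-\min g\le p'\,(g(w)-\min g)\quad\text{for every affine }g.$$
Both sides add over the copies. Repeating a $p'$-universal dataset in each copy thus gives a $p'$-universal dataset for $\mathcal W^m$.

**(S2) A random slack.** Let $K$ be the convex hull of $\mathcal W$. The slacks of norm 1, viewed as functions on $K$, form a compact set $\mathcal F$.

No $x\in K$ has $\min_{f\in\mathcal F}f(x)>1/p$. Otherwise Lemma 1 would make $x$ universal with a factor below $p$, since slacks of norm 0 vanish on $K$. By the minimax theorem, there is a distribution on $\mathcal F$ such that $\mathbb E f(x)\le1/p$ for all $x\in K$.

**(S3) The task.** Draw $f_1,\dots,f_m$ independently from this distribution, and put
$$F(x^{(1)},\dots,x^{(m)})=\frac1m\sum_{j=1}^mf_j(x^{(j)}).$$
This is a slack of norm 1 for $\mathcal W^m$. Use the task (1) with $F$ in place of $f$ and with $\theta=1/p+\varepsilon<1$.

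As shown in Appendix A, $\mathsf{opt}\le\theta$ and the first model has regret 1. Training returns this model whenever $F<\theta$. Its objective is identically zero and does not depend on $F$.

**(S4) The procedure.** Fix the random choices of the procedure, and consider the run in which every answer is the first model. The $T$ datasets submitted in this run do not depend on $F$.

At each of them, $F$ is an average of $m$ independent variables in $[0,1]$, each with mean at most $1/p$. By Hoeffding's inequality and a union bound, $F<\theta$ at all $T$ datasets with probability at least $1-Te^{-2\varepsilon^2m}$. In that event the actual run coincides with this one, and the procedure returns the first model.

Averaging over the random choices of the procedure shows that some fixed $F$ achieves this probability. □
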